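\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\PL}{P_{\mathsf L}}
\newcommand{\ra}{\rho_{\mathrm{async}}}
\newcommand{\rs}{\rho_{\mathrm{sync}}}
\newcommand{\bra}{\overline\rho_{\mathrm{async}}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\pih}{\widehat\pi}
\DeclareMathOperator{\diag}{diag}

\title{A Young-type formula for asynchronous Zermelo-type iterations\\ on general comparison graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

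\begin{document}
\maketitle

\begin{abstract}
Newman's iteration for the Bradley--Terry (BT) model is normally run asynchronously. Its local convergence factor is then an eigenvalue modulus of a nonnormal matrix, and it has been related exactly to the spectrum of the comparison graph only for consistently ordered bipartite graphs, through Young's formula. We prove the corresponding formula for arbitrary graphs of large degree and all but a vanishing fraction of the update orderings. The geometric mean $\sqrt\lambda$ in Young's formula is replaced by the logarithmic mean $(\lambda-1)/\log\lambda$. Consequently, the convergence factor of Newman's iteration is asymptotically $\max\{0.1238\ldots,\,r(\mu_2),\,r(\mu_n)\}$, where $\mu_2,\mu_n$ are the extreme nontrivial eigenvalues of the graph and $r$ is explicit in terms of the Lambert function. Asynchronous updates therefore have a universal speed limit, and on good expanders they are slower than synchronous ones. We also show that no schedule that ignores the graph improves on the rate $r(\mu_2)$. Finally, for stochastic block models we prove that the asynchronous factor is approximated by its population version, uniformly over all orderings and over Newman's whole family of iterations. This answers a question of Han, Lu and Xu.
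\end{abstract}

\section{Introduction}

Suppose that $n$ objects are compared in pairs, and that $i$ has beaten $j$ on $w_{ij}$ occasions. The Bradley--Terry (BT) model \cite{BT,Zermelo} assigns each object a strength $\pi_i>0$ and lets $i$ beat $j$ with probability $\pi_i/(\pi_i+\pi_j)$. We assume throughout that the directed graph of wins is strongly connected, so that there is a unique maximum likelihood estimator (MLE) $\pih$ with $\prod_i\pih_i=1$. Newman \cite{Newman} proposed computing it by the updates
\begin{equation}\label{eq:scheme}
\pi_i\leftarrow\frac{\sum_j w_{ij}(\alpha\pi_i+\pi_j)/(\pi_i+\pi_j)}{\sum_j(\alpha w_{ij}+w_{ji})/(\pi_i+\pi_j)},\qquad \alpha\ge0,
\end{equation}
with a renormalization after each pass. The value $\alpha=1$ gives Zermelo's algorithm, and $\alpha=0$ gives Newman's, which is usually much faster.

Han, Lu and Xu \cite{HLX} studied the local convergence factors $\rs(\alpha)$ and $\ra(\alpha)$ of simultaneous and sequential updating. They concluded that sequential updating is the main source of Newman's acceleration. The factor $\rs$ comes from a symmetric eigenvalue problem. The factor $\ra$ comes from a nonnormal matrix of Gauss--Seidel type, which depends on the ordering of the objects. In \cite{HLX} it is reduced to a symmetric problem only for expected outcomes on consistently ordered bipartite graphs. General graphs and the effect of the ordering are left open. So is the question whether $\ra$ is close to its population version $\bra$ on large random graphs \cite[Section 5.2]{HLX}.

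The same restriction appears in the theory of linear iterations. Young's exact relation between Jacobi and successive overrelaxation eigenvalues \cite{Young} requires a consistent ordering. For other orderings there are inequalities, such as those of Varga \cite{Varga} for Stieltjes matrices and those of Oswald and Zhou \cite{OZ} for reordered semidefinite systems. Precise comparisons of update orders are available for permutation-invariant quadratics \cite{GOVW,LW}, and systematic scans have been analyzed for spin systems on the complete graph \cite{BR}. Those analyses rely on the symmetry of the model.

Our aim is an exact asymptotic theory with no structural assumption on the graph. Let $P$ be the adjacency matrix, weighted by Fisher information and normalized, with eigenvalues $1=\mu_1>\mu_2\ge\dots\ge\mu_n$. At $\alpha=0$, an eigenvalue $\mu$ of $P$ produces asynchronous eigenvalues $\lambda$ according to
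\begin{equation}\label{eq:two}
\lambda=\mu\sqrt\lambda\quad\text{(consistent ordering)},\qquad\qquad
\lambda=\mu\,\frac{\lambda-1}{\log\lambda}\quad\text{(typical ordering)}.
\end{equation}
The first relation is Young's. We prove the second, in which every branch of the logarithm contributes. In particular, the trivial eigenvalue $\mu_1=1$ produces nontrivial roots, the largest of modulus $r_*=0.1238\ldots$.

\paragraph{Contributions.}
\begin{enumerate}
\item \emph{Typical orderings.} We prove a matrix form of the second relation in \eqref{eq:two} for general $\alpha$ (Theorem~\ref{thm:young}). From it we derive our main result (Theorem~\ref{thm:main}):
\[
\ra(0)=\max\{r_*,\,r(\mu_2),\,r(\mu_n)\}+O(\e\log n).
\]
The quantity $\e$ is computable from the data. For expected outcomes on \emph{any} connected graph with minimum degree $d$, equal comparison counts and bounded local dynamic range, the error is $O(\sqrt{(\log n)^3/d})$. We also determine $\ra(\alpha)$ for $\alpha>0$ when the spectral gap is small, and prove that $\alpha=0$ is not optimal on nearly bipartite expanders.
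\item \emph{Update schedules.} In the large-degree limit, no schedule chosen without regard to the graph has a better rate than $r(\mu_2)$ (Theorem~\ref{thm:schedule}). Repeating one random ordering is thus optimal among such schedules whenever $\mu_2\ge0.423$.
\item \emph{Approximation by population outcomes.} Under the large-$n$ assumptions of \cite{HLX}, we prove $\ra(\alpha)-\bra(\alpha)\to0$, uniformly over $\alpha\ge0$ and all $n!$ orderings (Theorem~\ref{thm:sbm}). On Erd\H os--R\'enyi graphs with equal strengths, $\ra(0)\to r_*$ for every ordering, whereas $\rs(0)\to0$.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:pre} sets up the matrices and studies the scalar equation in \eqref{eq:two}. Section~\ref{sec:random} treats typical orderings, Section~\ref{sec:schedule} general schedules, and Section~\ref{sec:sbm} stochastic block models. Section~\ref{sec:conc} concludes. The proofs for Section~\ref{sec:sbm} are in the appendix.

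\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\smin$ for the least singular value. The $j$th largest eigenvalue of a symmetric matrix is $\lambda_j(\cdot)$, and $e_j$ is the $j$th coordinate vector. The positive constants $c,C$ may change from line to line and depend only on the parameters named in the statement at hand. The symbol $O(\e)$ denotes a scalar, vector or matrix of norm at most $C\e$. We often use \emph{entrywise domination}: if $|X_{ij}|\le Y_{ij}$ for all $i,j$, then $\|X\|\le\|Y\|$.

\section{Preliminaries}\label{sec:pre}

\subsection{Matrix representations}

Let $m_{ij}=w_{ij}+w_{ji}$, with $w_{ii}=0$, and let $p_{ij}=\pih_i/(\pih_i+\pih_j)$. Define
\[
h_{ij}=m_{ij}p_{ij}p_{ji},\qquad h_i=\sum_jh_{ij},\qquad a_i=\sum_jw_{ji}p_{ij},\qquad b_i=\sum_jw_{ij}p_{ij},
\]
\[
P_{ij}=\frac{h_{ij}}{\sqrt{h_ih_j}},\qquad R=\diag\Big(\frac{b_i}{h_i}\Big),\qquad S=\diag\Big(\frac{a_i}{h_i}\Big)+\alpha R .
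\]
The matrix $P$ is symmetric and nonnegative, with zero diagonal and $\|P\|=1$. Its simple eigenvalue $\mu_1=1$ has a unit eigenvector $v$ proportional to $(\sqrt{h_i})_i$. Given an ordering, let $\PL$ retain the entries $P_{ij}$ for which $j$ is updated before $i$.

The Jacobians at $\pih$ of a synchronous and an asynchronous pass of \eqref{eq:scheme} are computed in \cite[Section 2.2 and Lemma 4.1]{HLX}. After conjugation by $\diag(\pih_i/\sqrt{h_i})$ they become, respectively,
\begin{equation}\label{eq:E}
I-S^{-1}(I-P)\qquad\text{and}\qquad E\coloneqq I-M^{-1}(I-P),\quad M\coloneqq S-\PL .
\end{equation}
By \cite[Lemma 4.2]{HLX}, the eigenvalue $1$ of $E$ is simple, the others lie in the open unit disk, and their largest modulus is $\ra(\alpha)$. Let $\Pi=I-vv^\top$, and let $E'$ be the restriction of $\Pi E$ to $v^\perp$. Since $Ev=v$, the matrix $E$ is block triangular with diagonal blocks $1$ and $E'$. Hence
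\begin{equation}\label{eq:deflate}
\ra(\alpha)=\rho(E'),\qquad \smin(\lambda I-E')\ge\smin(\lambda I-E),
\end{equation}
where $\rho$ denotes the spectral radius.

Our error bounds are expressed through
\[
\beta\coloneqq\max_j\|Pe_j\|^2,\qquad \eta\coloneqq\max_i\Big|\frac{a_i}{h_i}-1\Big|,\qquad \e\coloneqq\sqrt{\beta\log n}+\eta .
\]
The number $\beta$ is an inverse effective degree. If $m_{ij}\in\{0,L\}$, all degrees are at least $d$, and $\pih_i/\pih_j\le\kappa$ on edges, then $\beta\le\max_{i,j}h_{ij}/h_i\le\kappa/d$. Always $\beta\ge\|P\|_F^2/n\ge1/n$, so $\e$ can be small only if $n$ is large.

The number $\eta$ measures the misfit of the model. The \emph{population outcomes} for true strengths $\pi^*$ are $\overline w_{ij}=m_{ij}\pi_i^*/(\pi_i^*+\pi_j^*)$. For them $\pih=\pi^*$ and $\eta=0$. We mark population quantities by a bar. In general $S=I+\alpha R+O(\eta)$. Symmetrizing the first matrix in \eqref{eq:E} and using Weyl's inequality gives, for $\eta\le1/4$,
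\begin{equation}\label{eq:sync}
\rs(0)=\max\{\mu_2,-\mu_n\}+O(\eta).
\end{equation}

\begin{lemma}\label{lem:basic}
If $\eta\le1/4$, then $\|M^{-1}\|\le4$ and $\|E\|\le9$. If also $\alpha\|R\|\le K$, then every eigenvalue $\lambda$ of $E'$ satisfies $1-\mu_2\le C(K)|1-\lambda|$.
\end{lemma}
\begin{proof}
The symmetric part of $M$ is $S-P/2\succeq I/4$, which gives the norm bounds. Suppose $Ex=\lambda x$ with $\lambda\neq1$ and $x\ne0$. Then $(I-P)x=(1-\lambda)Mx$, so $v^\top Mx=0$. As $v^\top Mv\ge1/4$ and $\|M\|\le K+3$, this forces $\|x\|\le C\|\Pi x\|$. Therefore $(1-\mu_2)\|\Pi x\|\le\|(I-P)x\|\le C|1-\lambda|\,\|\Pi x\|$.
\end{proof}

\subsection{The logarithmic mean}

To keep track of branches, we write $\lambda=e^s$ and set
\[
\ell(s)\coloneqq\int_0^1e^{st}\,dt=\frac{e^s-1}{s},\qquad
\varphi(s)\coloneqq\frac{e^s}{\ell(s)}=\frac1{\ell(-s)}=\frac{s}{1-e^{-s}} .
\]
The second relation in \eqref{eq:two} reads $\varphi(s)=\mu$. With $y=s-\mu$, it implies $ye^y=-\mu e^{-\mu}$ and $\lambda=-\mu/y$, and conversely when $s\ne0$. So for $\mu\neq0$ the roots come from the branches $W_k(-\mu e^{-\mu})$ of the Lambert function \cite{Lambert}, and the values $\lambda$ accumulate only at $0$. Define $r(0)=0$ and
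\[
r(\mu)\coloneqq\max\{|e^s|:\ s\ne0,\ \varphi(s)=\mu\}\quad(0<|\mu|\le1),\qquad r_*\coloneqq r(1).
\]
Numerically,
\[
r_*=\frac1{|W_1(-1/e)|}=\frac{1}{|-3.0888\ldots+7.4614\ldots\ii|}=0.1238\ldots,\qquad r(-1)=\frac1{|W_1(e)|}=0.2160\ldots.
\]
The function $r$ jumps at $\mu=1$, because the trivial root $s=0$ is excluded there.

\begin{lemma}\label{lem:scalar}
\begin{enumerate}[label=(\alph*)]
\item On the real line $\varphi>0$, $\varphi'>0$ and $\varphi(0)=1$. If $0<\Im s\le\pi$, then $\Im\varphi(s)>0$.
\item If $s\neq0$ and $\varphi(s)=\mu\in[-1,1]$, then $\varphi'(s)\ne0$ and $|e^s|<|\mu|$. If $s$ is not real, then also $|\Im s|>\pi$ and $|e^s|<1/2$.
\item For $0<\mu<1$, the maximum defining $r(\mu)$ is attained at the real root. The function $r$ increases on $[0,1)$ and decreases on $[-1,0]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The real case follows from $1/\varphi(s)=\int_0^1e^{-st}dt$. For $s=a+\ii b$ with $0<b\le\pi$,
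\[
e^a|1-e^{-s}|^2\,\Im\varphi(s)=be^a-a\sin b-b\cos b\ge(e^a-a)\sin b-b\cos b\ge\sin b-b\cos b>0 .
\]

(b) A nonzero real root is negative. A nonreal root has $|\Im s|>\pi$ by (a), so $|e^s|\le|\ell(s)|<(1+|e^s|)/\pi$ and $|e^s|<1/2$. In both cases $\Re s<0$, whence $|e^s|=|\mu\ell(s)|<|\mu|$. Differentiation gives
\begin{equation}\label{eq:deriv}
\varphi'(s)=\frac{\mu(1+y)}{\mu+y},\qquad y=s-\mu,
\end{equation}
which is nonzero for nonreal $s$. Real $s$ are covered by (a).

(c) If $\varphi(s)=\mu>0$, then $1/\mu=|\ell(-s)|\le\ell(-\Re s)$. Thus $\varphi(\Re s)\le\mu$, which proves the claims for $\mu>0$. For $\mu<0$ all roots are nonreal. By \eqref{eq:deriv}, the derivative $d\Re s/d|\mu|$ along a root has the sign of
\[
\Re\big[(\mu+y)(1+\overline y)\big]=|y|^2+(1+\mu)\Re y+\mu\ge(\Im y)^2-2>0 .
\]
As $|\mu|$ grows, $s=\mu(1-e^{-s})$ therefore stays bounded. So each root continues up to $\mu=-1$, with $|e^s|$ increasing.
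\end{proof}

\begin{lemma}\label{lem:inverse}
For each $B>0$ there are $c,C>0$ with the following properties. Let $|s_0|\le B$ and $\mu_0\in[-1,1]$.
\begin{enumerate}[label=(\alph*)]
\item If $|\varphi(s_0)-\mu_0|\le c$, then some root of $\varphi(s)=\mu_0$ lies within $C|\varphi(s_0)-\mu_0|$ of $s_0$.
\item If $\varphi(s_0)=\mu_0$, there is a holomorphic function $s(w)$ on $|w|\le c$, with $s(0)=s_0$ and $|s'|\le C$, such that
\[
|e^{s(w)}-\mu\,\ell(s(w)+2\pi\ii k)|\ge c\,|\Im w|\qquad\text{for all }k\in\mathbb Z,\ \mu\in[-1,1].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\mathcal K=\{|s|\le B:\varphi(s)\in[-1,1]\}$ is compact, and $\varphi'\neq0$ on it. So $\varphi$ is locally invertible near $\mathcal K$, with uniform bounds. By compactness, the point $s_0$ in (a) is near $\mathcal K$ if $c$ is small, and (a) follows.

In (b), define $s(w)$ by $\varphi(s(w))=\mu_0+w$. For $k=0$ the left side is $|\ell(s(w))|\,|\mu_0+w-\mu|\ge c|\Im w|$. For $k\ne0$, we claim that $e^s-\mu\ell(s+2\pi\ii k)$ has no zero on $\mathcal K$. At $s=0$ it equals $1$. Elsewhere on $\mathcal K$ we have $\Re s<0$, so $\varphi(s+2\pi\ii k)=\varphi(s)(1+2\pi\ii k/s)$ is not real, which proves the claim. The expression tends uniformly to $e^s$ as $|k|\to\infty$. Its modulus is therefore bounded below near $\mathcal K$, uniformly in $k\neq0$ and $\mu$.
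\end{proof}

\section{Convergence analysis under typical orderings}\label{sec:random}

In this section the data are fixed. One ordering is drawn uniformly at random and used in every pass. We generate it by sorting independent uniform times $t_1,\dots,t_n\in[0,1]$, so that $[\PL]_{ij}=P_{ij}\mathbb I_{\{t_j<t_i\}}$. Let $\Theta=\diag(t_1,\dots,t_n)$.

\subsection{A Young-type formula}

The starting point is that, after multiplication by $P$ on the right, triangular truncation acts as integration in time.

\begin{lemma}\label{lem:average}
Assume $\beta\log n\le1$. Let $f:[0,1]\to[0,1]$ be measurable, let $F(t)=\int_0^tf$, and let $B$ be a complex diagonal matrix with $\|B\|\le1$. With probability at least $1-n^{-6}$,
\[
\|PBf(\Theta)P-F(1)PBP\|+\|\PL Bf(\Theta)P-F(\Theta)PBP\|\le C\sqrt{\beta\log n}.
\]
\end{lemma}
\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} in the following form. Let $X_j$ be independent centered $n\times n$ matrices such that $\|X_j\|$, $\|\sum_j\E X_jX_j^{\mathrm H}\|$ and $\|\sum_j\E X_j^{\mathrm H}X_j\|$ are all at most $\beta$. Then
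\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{\beta+\beta x/3}\Big).
\end{equation}
The first matrix in the lemma is $\sum_j(f(t_j)-F(1))B_{jj}(Pe_j)(Pe_j)^\top$. Since $\sum_j(Pe_j)(Pe_j)^\top=P^2\preceq I$, the bound \eqref{eq:bern} applies to it.

The second matrix is
\[
\sum_{i\ne j}P_{ij}B_{jj}\,\gamma(t_i,t_j)\,e_i(Pe_j)^\top,\qquad \gamma(t',t)=\mathbb I_{\{t<t'\}}f(t)-F(t').
\]
Let $\Sigma'$ be the same sum with $\gamma(t_i',t_j)$, where $(t_i')$ is an independent copy of $(t_i)$. The decoupling inequality for Banach-valued $U$-statistics \cite[Theorem 1]{dPM} bounds the probability that the original sum has norm at least $x$ by $C\,\mathbb P(C\|\Sigma'\|\ge x)$.

Condition on $(t_i')$. Then $\Sigma'=\sum_ju_j(Pe_j)^\top$, where the vectors $u_j=(P_{ij}B_{jj}\gamma(t_i',t_j))_i$ are independent and centered. As $|\gamma|\le1$, the matrix $U$ with columns $u_j$ is entrywise dominated by $P$. Thus $\|u_j\|^2\le\beta$ and $\|U\|\le1$. The two variance matrices are at most $\beta\,\E UU^{\mathrm H}$ and $\beta P^2$, so \eqref{eq:bern} applies again.
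\end{proof}

Define
\begin{equation}\label{eq:Q}
D(\lambda)\coloneqq\lambda I+\alpha(\lambda-1)R,\qquad Q(s)\coloneqq D(e^s)-\ell(s)P,\qquad
\chi(\lambda)\coloneqq\inf_{e^s=\lambda}\smin(Q(s)).
\end{equation}
In this notation, the quadratic eigenvalue problem of \cite[Section 4.2]{HLX} for consistent orderings is $\det(D(\lambda)-\sqrt\lambda\,P)=0$. The next theorem shows that $Q$ takes its place for typical orderings. Since $E$ is not normal, we compare least singular values.

\begin{theorem}[Young-type formula]\label{thm:young}
For every $K\ge1$ there is $C=C(K)$ such that the following holds if $\alpha\|R\|\le K$ and $\e\le1/C$. With probability at least $1-n^{-2}$,
\begin{equation}\label{eq:young}
C^{-1}\chi(\lambda)-C\e\ \le\ \smin(\lambda I-E)\ \le\ C\big(\chi(\lambda)+\e\big)
\end{equation}
for all $\lambda$ in $\Omega_K\coloneqq\{\lambda:\ 1/K\le|\lambda|\le2,\ \smin(D(\lambda))\ge1/K\}$.
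\end{theorem}

\begin{proof}
Write $D=D(\lambda)$ and $T=D-(\lambda-1)\PL-P$. By \eqref{eq:E}, $M(\lambda I-E)=T+O(\eta)$. Both $M$ and $M^{-1}$ are bounded, so it suffices to prove \eqref{eq:young} for $\smin(T)$.

\emph{Step 1: averaging.} Apply Lemma~\ref{lem:average} with $f(t)=t^k$ for $0\le k\le n$, and $B=D^{-1}/K$ for $\lambda$ in a $1/n$-net of $\Omega_K$. This involves $O(n^3)$ events, and $D^{-1}$ is Lipschitz on $\Omega_K$. We obtain, for all $\lambda\in\Omega_K$ and $k\ge0$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\PL D^{-1}\Theta^kP&=\tfrac1{k+1}\Theta^{k+1}PD^{-1}P+O((k+1)\e),\\
PD^{-1}\Theta^kP&=\tfrac1{k+1}PD^{-1}P+O((k+1)\e).
\end{aligned}
\end{equation}
For $k>n$ these bounds are trivial, since then $(k+1)\e\ge1$.

Next divide $[0,1]$ into $\lceil72K^2\rceil$ equal intervals, and apply the lemma to their indicators $f$, with $B=I$. For small $\e$ this gives
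\[
\|f(\Theta)Pf(\Theta)\|^2\le\|Pf(\Theta)P\|\le\frac1{36K^2}.
\]
Group the indices by interval. The matrix $(\lambda-1)D^{-1}\PL$ is then block triangular, with norm at most $3K$. By entrywise domination its diagonal blocks have norm at most $1/2$. The number of blocks depends only on $K$, so block forward substitution yields
\[
\|G\|\le C,\qquad G\coloneqq\big(D-(\lambda-1)\PL\big)^{-1}.
\]
All these events hold together with probability at least $1-n^{-2}$. The rest of the proof is deterministic.

\emph{Step 2: an approximation of $PGP$.} Let $Z=PD^{-1}$ and
\[
Y=\sum_{k\ge0}\frac{(\lambda-1)^k}{k!}\,D^{-1}\Theta^kZ^kP .
\]
Since $Z^kP=P(D^{-1}P)^k$, the first line of \eqref{eq:moments} gives
\[
(\lambda-1)\PL Y=\sum_{k\ge1}\frac{(\lambda-1)^k}{k!}\Theta^kZ^kP+O(\e)=DY-P+O(\e).
\]
Thus $G^{-1}Y=P+O(\e)$, and so $GP=Y+O(\e)$. The second line of \eqref{eq:moments} now gives
\begin{equation}\label{eq:PGP}
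PGP=(I-g(Z))P+O(\e),\qquad g(z)\coloneqq1-\sum_{k\ge0}\frac{(\lambda-1)^kz^{k+1}}{(k+1)!}=\frac{\lambda-e^{(\lambda-1)z}}{\lambda-1}.
\end{equation}

\emph{Step 3: the lower bound.} We may assume $\chi(\lambda)>0$. Apply the symmetrically summed expansion $(1-e^x)^{-1}=\frac12-\sum_{k\in\mathbb Z}(x-2\pi\ii k)^{-1}$ at $x=(\lambda-1)z-\log\lambda$, and subtract the value at $z=0$. The result is
\[
\frac1{g(z)}=1+\frac1\lambda\sum_{e^s=\lambda}\frac{\ell(s)^2z}{1-\ell(s)z}.
\]
This also holds for $\lambda=1$, where $g(z)=1-z$. The series converges locally uniformly off its poles. Because every $I-\ell(s)Z=Q(s)D^{-1}$ is invertible, we may substitute $Z$ to get
\[
g(Z)^{-1}=I+\frac1\lambda\sum_{e^s=\lambda}\ell(s)^2\,PQ(s)^{-1}.
\]
Parseval's identity gives $\sum_{e^s=\lambda}|\ell(s)|^2=\int_0^1|\lambda|^{2t}dt\le4$. Since $\chi(\lambda)\le C$, we conclude that $\|g(Z)^{-1}\|\le C/\chi(\lambda)$.

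Let $x$ be a unit vector. As $T=G^{-1}-P$, we have $x=GTx+GPx$, so $1\le C(\|Tx\|+\|Px\|)$. Multiplying the same identity by $P$ and using \eqref{eq:PGP} gives $g(Z)Px=PGTx+O(\e)$. Hence $\|Px\|\le C(\|Tx\|+\e)/\chi(\lambda)$. Together these bounds show $\chi(\lambda)\le C(\|Tx\|+\e)$.

\emph{Step 4: the upper bound.} We may assume $\chi(\lambda)<1/(4K)$. Take $s$ with $e^s=\lambda$ and a unit vector $u_0$ with $\sigma\coloneqq\|Q(s)u_0\|\le1/(4K)$. Then $|\ell(s)|\ge3/(4K)$, so $|s|\le4K$. The vector
\[
u\coloneqq\ell(s)D^{-1}Pu_0=u_0-D^{-1}Q(s)u_0
\]
satisfies $\|u\|\ge3/4$ and $\|Q(s)u\|\le C\sigma$. Expand $e^{s\Theta}$ in powers of $\Theta$, and use \eqref{eq:moments} together with $\lambda-1=s\ell(s)$:
\[
\big((\lambda-1)\PL+P\big)e^{s\Theta}D^{-1}P=\big(\ell(s)(e^{s\Theta}-I)+\ell(s)I\big)PD^{-1}P+O(\e).
\]
Applying this to $\ell(s)u_0$ gives
\begin{equation}\label{eq:quasi}
Te^{s\Theta}u=e^{s\Theta}Q(s)u+O(\e).
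\end{equation}
Since $\|e^{s\Theta}u\|\ge3/(4K)$, we get $\smin(T)\le C(\sigma+\e)$. Now let $\sigma$ approach $\chi(\lambda)$.
\end{proof}

\subsection{Local convergence factors}

Theorem~\ref{thm:young} confines the eigenvalues of $E$. To compute $\ra$ we must also show that the predicted eigenvalues exist, and a small singular value does not imply this for a nonnormal matrix. We first remove the trivial eigenvector.

\begin{lemma}\label{lem:quasi}
In the setting of Theorem~\ref{thm:young}, suppose that $Q(s)$ is singular and $\lambda=e^s\in\Omega_K$. Assume that $s$ is real and negative, or that $|\lambda|\le1/2$. Then, on the same event, $\smin(\lambda I-E')\le C\e$.
\end{lemma}
\begin{proof}
We may assume that $\e$ is small. Let $Q(s)u=0$ with $\|u\|=1$, and put $x=e^{s\Theta}u$. By \eqref{eq:quasi}, $(\lambda I-E)x=O(\e)$, and hence $(\lambda I-E')\Pi x=O(\e)$. It remains to show $\|\Pi x\|\ge c$.

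Suppose first that $s=-t$ with $t>0$ small. We have
\begin{equation}\label{eq:factor}
Q(s)=\ell(s)\big(\varphi(s)I+\alpha sR-P\big).
\end{equation}
So $v^\top Q(s)u=0$ says that $u$ is orthogonal to $z=t^{-1}(1-\varphi(-t))v+\alpha Rv$. Since $\varphi'(0)=1/2$, we have $v^\top z\ge1/3$ and $\|z\|\le K+1$. Hence $\|\Pi u\|\ge c$. As $x=u+O(t)$, this settles the case $t\le t_0(K)$.

In all other cases $|\lambda-1|\ge c$. The inequality $C\e\ge\|(\lambda I-E)x\|\ge|\lambda-1||v^\top x|-C\|\Pi x\|$ and the bound $\|x\|\ge1/K$ then give $\|\Pi x\|\ge c$.
\end{proof}

The next lemma turns an approximate eigenvector into an eigenvalue, provided the resolvent is large only in a thin strip. It adapts the maximum-principle argument that Tang and Zworski \cite{TZ} used to pass from quasimodes to resonances.

\begin{lemma}\label{lem:strip}
Let $K\ge1$ and $\e\ge1/n$. Let $A$ be a matrix of order at most $n$ with $\|A\|\le K$. Let $\psi$ be holomorphic on $|w|\le1/K$, with $|\psi|,|\psi'|\le K$. Suppose that on this disk
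\[
\smin(\psi(0)I-A)\le K\e,\qquad \smin(\psi(w)I-A)\ge|\Im w|/K-K\e .
\]
Then $A$ has an eigenvalue within $C(K)\,\e\log n$ of $\psi(0)$.
\end{lemma}
\begin{proof}
Put $\omega=4K^2\e$ and $\mathcal R=\{|\Re w|\le3\omega\log n,\ |\Im w|\le\omega\}$. We may assume that $\e\log n$ is small, so that $\mathcal R$ lies in the disk and $n$ is large. It suffices to find an eigenvalue within $\e$ of $\psi(\mathcal R)$.

Suppose there is none. On $\mathcal R$ we then have $|\det(\psi I-A)|\ge n^{-n}$, and therefore $\|(\psi I-A)^{-1}\|\le(2Kn)^n$. The function
\[
\Phi(w)=\log\big(3K\e\,\|(\psi(w)I-A)^{-1}\|\big)
\]
is subharmonic. It is at most $0$ on the horizontal sides of $\mathcal R$ and at most $n^2$ on the vertical sides. The harmonic function $\cosh(\Re w/\omega)\cos(\Im w/\omega)$ is positive on $\mathcal R$ and exceeds $n^3/4$ on the vertical sides. It therefore dominates $\Phi$, and $\Phi(0)\le1$. But the hypothesis gives $\Phi(0)\ge\log3>1$.
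\end{proof}

We can now determine the spectrum of Newman's algorithm. Let
\[
\Gamma\coloneqq\{e^s:\ s\ne0,\ \varphi(s)\in\{\mu_1,\dots,\mu_n\}\}.
\]

\begin{theorem}\label{thm:main}
Let $\alpha=0$ and $0<\delta<1$. With probability at least $1-n^{-2}$ over the ordering,
\begin{enumerate}[label=(\alph*)]
\item every eigenvalue of $E'$ of modulus at least $\delta$ is within $C(\delta)\e$ of $\Gamma$;
\item every point of $\Gamma$ of modulus at least $\delta$ is within $C(\delta)\e\log n$ of an eigenvalue of $E'$.
\end{enumerate}
In particular, with probability at least $1-n^{-2}$ and for an absolute constant $C$,
\begin{equation}\label{eq:main}
-C\e\log n\ \le\ \ra(0)-\max\{r_*,\,r(\mu_2),\,r(\mu_n)\}\ \le\ C\e .
\end{equation}
\end{theorem}
\begin{proof}
Both sets lie in the unit disk, so we may assume that $\e$ is small. Apply Theorem~\ref{thm:young} with $K=2/\delta$. Here $D(\lambda)=\lambda I$, and $\smin(Q(s))=\min_j|e^s-\mu_j\ell(s)|$.

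(a) An eigenvalue $\lambda$ with $|\lambda|\ge\delta$ has $\chi(\lambda)\le C\e$. So $|\lambda-\mu_j\ell(s)|\le C\e$ for some $j$ and some logarithm $s$ of $\lambda$. Then $|\ell(s)|\ge\delta/2$, $|s|\le4/\delta$ and $|\varphi(s)-\mu_j|\le C\e$. Lemma~\ref{lem:inverse}(a) gives $s'=s+O(\e)$ with $\varphi(s')=\mu_j$. If $s'\neq0$, then $e^{s'}\in\Gamma$ and we are done. If $s'=0$, then $\lambda=1+O(\e)$. In that case $1-\mu_2\le C\e$ by Lemma~\ref{lem:basic}, so the point $r(\mu_2)\in\Gamma$ is also $1+O(\e)$.

(b) Let $e^{s_0}\in\Gamma$ have modulus at least $\delta$, with $\varphi(s_0)=\mu_j$. Then $|s_0|\le2/\delta$. Take $s(w)$ from Lemma~\ref{lem:inverse}(b) and put $\psi(w)=e^{s(w)}$. That lemma gives $\chi(\psi(w))\ge c|\Im w|$. By \eqref{eq:deflate} and \eqref{eq:young},
\[
\smin(\psi(w)I-E')\ge c|\Im w|-C\e\qquad\text{for }|w|\le c .
\]
Lemmas~\ref{lem:scalar}(b) and~\ref{lem:quasi} give $\smin(\psi(0)I-E')\le C\e$. Now apply Lemma~\ref{lem:strip}.

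By Lemma~\ref{lem:scalar}(c), the largest modulus in $\Gamma$ is $\max\{r_*,r(\mu_2),r(\mu_n)\}$. Taking $\delta=1/10<r_*$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:compare}
We have $r(\mu)<|\mu|$ for $\mu\ne0$. Comparing \eqref{eq:main} with \eqref{eq:sync}, and up to the error terms, asynchronous updating in a typical order is faster than synchronous updating exactly when $\rs(0)>r_*$. The term $r(\mu_2)$ exceeds $r_*$ once $\mu_2>\varphi(\log r_*)=0.295\ldots$. It is the maximum in \eqref{eq:main}, whatever $\mu_n$ may be, once $\mu_2>\varphi(\log r(-1))=0.422\ldots$.
\end{remark}

\begin{remark}
Any connected weighted graph arises from population outcomes with equal strengths. Theorem~\ref{thm:main} with $\eta=0$ therefore describes the Gauss--Seidel method, in a random fixed order, for every graph Laplacian with $\beta(\log n)^3\to0$.
\end{remark}

\subsection{Variation of convergence factors}

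For $\alpha>0$ the matrices $R$ and $P$ need not commute. When the spectral gap is small, however, only real $s$ matter, and the problem is again symmetric. Consider the equation
\begin{equation}\label{eq:talpha}
\lambda_2(P+\alpha tR)=\frac{t}{e^t-1},\qquad t>0 .
\end{equation}
Its left side is nondecreasing and its right side is decreasing, so it has at most one solution $t_\alpha$.

\begin{theorem}\label{thm:alpha}
Suppose that $\alpha\|R\|\le K$, and that $t_\alpha$ exists and satisfies $(1+\alpha\|R\|)(1-e^{-t_\alpha})\le1/3$. Then, with probability at least $1-n^{-2}$,
\[
-C(K)\,\e\log n\le\ra(\alpha)-e^{-t_\alpha}\le C(K)\,\e .
\]
\end{theorem}
\begin{proof}
We may assume that $K\ge2$ and $\e$ is small. Consider the annulus where $|\lambda|\le1.01$ and $(1+\alpha\|R\|)(1-|\lambda|)\le0.34$. On it,
\[
|D_{ii}(\lambda)|\ge1-(1+\alpha R_{ii})(1-|\lambda|)\ge0.66,
\]
and the annulus lies in $\Omega_K$. Let $s$ be a logarithm of one of its points. If $|\Im s|\ge\pi$, then $|\ell(s)|\le2.01/\pi<0.64$, so $\smin(Q(s))\ge0.02$. If $|\Im s|\le\pi$, then $|\ell(s)|\ge c$, and $\Im\varphi(s)/\Im s\ge c$ by Lemma~\ref{lem:scalar}(a) and compactness. Taking the skew-Hermitian part of the second factor in \eqref{eq:factor}, and using $R\succeq0$, gives
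\begin{equation}\label{eq:im}
\smin(Q(s))\ge c|\Im s| .
\end{equation}
The matrix $Q(-t_\alpha)$ is singular, because $\varphi(-t)=t/(e^t-1)$. The lower bound on $\ra(\alpha)$ now follows from Theorem~\ref{thm:young} and Lemmas~\ref{lem:quasi} and~\ref{lem:strip}, with $\psi(w)=e^{w-t_\alpha}$.

For the upper bound, let $\lambda=e^{-t+\ii b}$ be an eigenvalue of $E'$ with $0<t\le t_\alpha$ and $|b|\le\pi$. Then $\chi(\lambda)\le C\e$, so $\smin(Q(-t+\ii b))\le C\e$, and $|b|\le C\e$ by \eqref{eq:im}. Hence
\[
\zeta_j(t)\coloneqq\lambda_j(P+\alpha tR)-\varphi(-t)=O(\e)\qquad\text{for some }j .
\]
On $[0,t_\alpha]\subset[0,\log\frac32]$, each $\zeta_j$ increases at rate at least $c$. If $j\ge2$, then $\zeta_j(t)\le\zeta_2(t)\le-c(t_\alpha-t)$, so $t_\alpha-t\le C\e$. If $j=1$, then $\zeta_1(0)=0$ gives $t\le C\e$. In that case Lemma~\ref{lem:basic} yields $ct_\alpha\le-\zeta_2(0)=1-\mu_2\le C\e$. Either way $|\lambda|\le e^{-t_\alpha}+C\e$.
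\end{proof}

When the term $r(\mu_n)$ dominates in \eqref{eq:main}, a small positive $\alpha$ is better than $\alpha=0$.

\begin{theorem}\label{thm:bip}
Suppose that $\kappa^{-1}\le R_{ii}\le\kappa$ for all $i$, and that $r(\mu_n)\ge\max\{r_*,r(\max\{\mu_2,0\})\}+\gamma$ with $\gamma>0$. There are $\alpha_0,c,C>0$, depending only on $\kappa$ and $\gamma$, such that for each $\alpha\le\alpha_0$, with probability at least $1-2n^{-2}$,
\[
\ra(\alpha)\le\ra(0)-c\alpha+C\e\log n .
\]
\end{theorem}
\begin{proof}
We may assume that $\e$ is small. Let $\lambda$ be an eigenvalue of $E'$ at parameter $\alpha$, with $|\lambda|\ge r(\mu_n)-\gamma/2$. By Theorem~\ref{thm:young} and \eqref{eq:factor}, there are a bounded logarithm $s$ of $\lambda$ and a unit vector $u$ with
\[
(\varphi(s)I+\alpha sR-P)u=O(\e).
\]
By Lemma~\ref{lem:inverse}(a), $s$ is within $C(\alpha+\e)$ of a root of $\varphi=\mu_j$ for some $j$. This root is not $0$, by Lemma~\ref{lem:basic}, since $r(\max\{\mu_2,0\})<1/2$ forces $\mu_2<\log2$. The hypothesis on $r(\mu_n)$ and Lemma~\ref{lem:scalar} then give $\mu_j\le-c$.

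Put $\mu=u^{\mathrm H}Pu$ and $\varrho=u^{\mathrm H}Ru\ge1/\kappa$. Then $\varphi(s)=\mu-\alpha\varrho s+O(\e)$ and $\mu\in[\mu_n,0)$. Let $s_0$ be the nearby root of $\varphi(s_0)=\mu$, and let $y=s_0-\mu$. Taylor's formula and \eqref{eq:deriv} give
\[
s=s_0-\frac{\alpha\varrho s_0}{\varphi'(s_0)}+O(\alpha^2+\e),\qquad
\frac{s_0}{\varphi'(s_0)}=\frac1\mu\Big(s_0-(1-\mu)+\frac{(1-\mu)^2}{1+y}\Big).
\]
Here $\Re s_0<0$, and $|\Im y|>\pi$ implies $\Re(1+y)^{-1}\le1/(2\pi)$. So the bracket has real part at most $-1/2$, and $\Re(s_0/\varphi'(s_0))\ge1/2$. It follows that
\[
\log|\lambda|\le\log r(\mu_n)-\frac{\alpha}{2\kappa}+O(\alpha^2+\e).
\]
Choose $\alpha_0$ small and compare with \eqref{eq:main}.
\end{proof}

\begin{remark}
The spectral hypothesis holds for every bipartite graph with $\mu_2\le0.42$. Thus the loss of monotonicity under a random ordering, seen numerically in \cite[Example 2]{HLX}, persists as the degrees grow.
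\end{remark}

\section{Convergence analysis of general update schedules}\label{sec:schedule}

One might hope to gain by reshuffling after each pass, by alternating forward and backward passes, or by sampling objects with replacement. For permutation-invariant diagonally dominant quadratics, G\"urb\"uzbalaban et al.\ \cite{GOVW} showed that a fixed cyclic order beats reshuffling and sampling with replacement. We give a lower bound for all schedules on all graphs of large degree.

Consider population outcomes and $\alpha=0$. In the coordinates of \eqref{eq:E}, the linearized update of object $i$ is $x_i\leftarrow(Px)_i$. Renormalization only changes $x$ by multiples of $v$. An \emph{oblivious schedule} updates the objects $\tau(j_1),\tau(j_2),\dots$, where $(j_t)$ is any sequence of indices, possibly random, and $\tau$ is an independent uniform permutation. All the schedules just mentioned have this form, once the objects are labeled at random.

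\begin{theorem}\label{thm:schedule}
Let $n\ge3$ and $\mu_2>0$, and start from a unit eigenvector $x^{(0)}=u$ of $P$ for $\mu_2$. After $kn$ updates of any oblivious schedule,
\[
\E\|\Pi x^{(kn)}\|\ge\E\,u^\top x^{(kn)}\ge r(\mu_2)^{k+1}-\sqrt{\frac{k\beta}{1-\mu_2}} .
\]
\end{theorem}
\begin{proof}
Condition on $(j_t)$, and write $\mu=\mu_2$ and $r=r(\mu_2)$. We compare with a deterministic recursion. Start from $\xi^{(0)}=(1,\dots,1)$. At step $t$, replace coordinate $j_t$ by $y_t\coloneqq\mu\langle\xi^{(t-1)}\rangle$, where $\langle\cdot\rangle$ is the average of the coordinates. Set $y_t=1$ for $1-n\le t\le0$.

By induction, $(y_t)$ is nonincreasing. The coordinates of $\xi^{(t-1)}$ are values of $y$ at $n$ distinct times before $t$. Hence $y_t\ge\frac\mu n\sum_{i=1}^ny_{t-i}$. Moreover,
\[
\frac\mu n\sum_{i=1}^nr^{-i/n}\ge\mu\int_0^1r^{-a}\,da=1 .
\]
A second induction gives $y_t\ge r^{1+t/n}$, and so $\langle\xi^{(kn)}\rangle\ge y_{kn}\ge r^{k+1}$.

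Define $\tilde x^{(t)}$ by $\tilde x^{(t)}_{\tau(j)}=u_{\tau(j)}\xi^{(t)}_j$. Then $\E\,u^\top\tilde x^{(t)}=\langle\xi^{(t)}\rangle$. With $i=\tau(j_t)$, the defect of $\tilde x$ at step $t$ is
\[
f_t\coloneqq(P\tilde x^{(t-1)})_i-u_iy_t=\sum_{l\ne i}P_{il}u_l\big(\xi^{(t-1)}_{\tau^{-1}(l)}-\langle\xi^{(t-1)}\rangle\big).
\]
Given $i$, this is a linear statistic of a uniform permutation of $n-1$ numbers in $[0,1]$. Its mean is at most $|u_i|/n$ in modulus. Its variance is at most $\frac{n-1}{4(n-2)}\sum_lP_{il}^2u_l^2$. Averaging over $i$ gives $\E f_t^2\le(\beta/2+n^{-2})/n\le\beta/n$.

The error $z=x-\tilde x$ starts at $0$ and is updated by $z_i\leftarrow(Pz)_i+f_t$. As a function of $z_i$, the energy $z^\top(I-P)z$ equals a constant plus $(z_i-(Pz)_i)^2$. So step $t$ raises it by at most $f_t^2$. After $kn$ steps, $(1-\mu)\E(u^\top z)^2\le\E\,z^\top(I-P)z\le k\beta$, which proves the theorem.
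\end{proof}

\begin{remark}
The theorem gives the rate $r(\mu_2)$ when first $\beta\to0$ and then $k\to\infty$. A random fixed ordering attains this rate in the same sense, if $\e\to0$ and $\mu_2\in[0.423,1)$ is fixed. Indeed, for small $\gamma>0$, Lemma~\ref{lem:inverse}(a) and Remark~\ref{rem:compare} give $\chi\ge c(\gamma)$ on the circle $|\lambda|=r(\mu_2)+\gamma$. Theorems~\ref{thm:young} and~\ref{thm:main} and Cauchy's formula then give $\|(E')^k\|\le C(\gamma)(r(\mu_2)+\gamma)^k$ for all $k$, with high probability.
\end{remark}

\section{Asymptotic approximation}\label{sec:sbm}

We now adopt the large-$n$ setting of \cite[Section 5.2]{HLX}. The objects form two communities of equal size. Independently, each pair is compared $L$ times with probability $p$ within a community and $q$ across communities, and otherwise not at all. Outcomes are sampled from the BT model with strengths $\pi^*$. We assume
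\begin{equation}\label{eq:sbm}
\max_{i,j}\frac{\pi_i^*}{\pi_j^*}\le\kappa,\qquad \Delta_n\coloneqq\frac{n\min\{p,q\}}{(\log n)^3}\to\infty .
\end{equation}
Han, Lu and Xu showed that the sampled and population Jacobians are then close in norm. General perturbation bounds lose an $n$th root when passing to eigenvalues, which left the comparison of $\ra$ and $\bra$ open. The next result settles it, for every $L\ge1$ and with no assumption on eigenvalue condition numbers.

\begin{theorem}\label{thm:sbm}
Under \eqref{eq:sbm}, for all large $n$ and with probability at least $1-4n^{-2}$,
\[
\max_{\text{orderings}}\ \sup_{\alpha\ge0}\ |\ra(\alpha)-\bra(\alpha)|\le\frac{C(\kappa)}{\sqrt{\log\Delta_n}} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sbm}.
\end{proof}

\begin{corollary}\label{cor:er}
Under \eqref{eq:sbm}, the following hold in probability as $n\to\infty$.
\begin{enumerate}[label=(\alph*)]
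\item For a uniformly random ordering, $\ra(0)-\max\{r_*,r(\overline\mu_2),r(\overline\mu_n)\}\to0$.
\item If $p=q$ and $\kappa\le2$, then $\rs(0)\le1/9+o(1)$, while $\ra(0)\to r_*>1/9$ for a uniformly random ordering.
\item If $p=q$ and all true strengths are equal, then $\rs(0)\to0$, while $\max_{\text{orderings}}|\ra(0)-r_*|\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:er}.
\end{proof}

\begin{remark}
The inequality $\ra\le\rs$ held in all the block-model experiments of \cite[Example 1]{HLX}, where the degrees are about $25$. By (b), it reverses at $\alpha=0$ on denser homogeneous graphs with small dynamic range. By (c), with equal strengths even an ordering chosen after seeing the data cannot prevent this.
\end{remark}

\section{Conclusion}\label{sec:conc}

On comparison graphs of large degree, almost all orderings give Newman's algorithm the same local convergence factor. It depends on two eigenvalues of the graph and is never asymptotically below $r_*$. When the graph has a bottleneck, repeating one random ordering is optimal among oblivious schedules. When the graph is a good enough expander, synchronous updates are faster. In stochastic block models, the population factor is a valid approximation for every ordering and every $\alpha$.

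Several questions remain. For $\alpha>0$ on well-connected graphs, Theorem~\ref{thm:young} controls the resolvent, but we have no closed formula for the convergence factor. The logarithmic rate in Theorem~\ref{thm:sbm} is probably not optimal. Finally, our error terms do not vanish on graphs of bounded degree, which call for a different analysis.

\appendix
\section{Proofs in Section~\ref{sec:sbm}}

\subsection{Proof of Theorem~\ref{thm:sbm}}\label{app:sbm}

We use the standard truncation bound: the strictly block triangular part of a matrix $N$ with $k\times k$ blocks has norm at most $\lceil\log_2k\rceil\|N\|$. It follows by repeated bisection, since each level contributes a direct sum of submatrices of $N$.

The following lemma combines two classical ideas. Henrici \cite{Henrici} bounded resolvents through the Schur form, and Kahan \cite{Kahan} controlled the Schur form by the skew-Hermitian part.

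\begin{lemma}\label{lem:stable}
Let $A=H+X+Y$ be an $n\times n$ matrix, with $H$ Hermitian and $\|X\|_F\le b$. Suppose that $\|A'-A\|+2\lceil\log_2n\rceil\|Y\|\le\theta<1$. Then every eigenvalue of $A'$ is within $\sqrt{(2b^2+1)/\log(1/\theta)}$ of an eigenvalue of $A$.
\end{lemma}
\begin{proof}
After a unitary change of basis, $A=\Lambda+U$ with $\Lambda$ diagonal and $U$ strictly upper triangular. Then $U$ is the strictly upper part of $A-A^{\mathrm H}=(X-X^{\mathrm H})+(Y-Y^{\mathrm H})$. So $U=U_1+U_2$, with both terms strictly upper triangular, $\|U_1\|_F\le2b$ and $\|U_2\|\le2\lceil\log_2n\rceil\|Y\|$. In particular $\|A'-\Lambda-U_1\|\le\theta$.

Carleman's inequality \cite[Theorem XI.6.27]{DS} gives $\|(I-V)^{-1}\|\le\exp(\frac12+\frac12\|V\|_F^2)$ for nilpotent $V$. Let $z$ be an eigenvalue of $A'$ at distance $\delta>0$ from the spectrum of $A$. Taking $V=(zI-\Lambda)^{-1}U_1$, we find
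\[
\frac1\theta\le\|(zI-\Lambda-U_1)^{-1}\|\le\frac1\delta\exp\Big(\frac12+\frac{2b^2}{\delta^2}\Big)\le\exp\Big(\frac{2b^2+1}{\delta^2}\Big).\qedhere
\]
\end{proof}

Let $\mathsf A$ be the adjacency matrix of the comparison graph, and let $d=n(p+q)/2$. For large $n$, each of the following holds with probability at least $1-n^{-2}$. All constants depend only on $\kappa$.
\begin{enumerate}[label=(\roman*)]
\item The MLE exists and $\|\pih-\pi^*\|_\infty\le C\Delta_n^{-1/2}$. This is the consistency theorem of \cite{HXC}, in the form stated in \cite[Theorem 5.4]{HLX}.
\item All degrees equal $(1+o(1))d$, by Chernoff's bound.
\item $\|\mathsf A-\E\mathsf A\|\le C\sqrt d$, by \cite[Theorem 5.2]{LR}.
\item For all $i$, the sums $\sum_jw_{ji}p^*_{ij}$ and $\sum_jw_{ij}p^*_{ij}$ are within a factor $1+O(\Delta_n^{-1/2})$ of their means given $\mathsf A$. Here $p_{ij}^*=\pi^*_i/(\pi_i^*+\pi_j^*)$, and we use Hoeffding's inequality and the degree bounds.
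\end{enumerate}
Fix data satisfying (i)--(iv), any ordering and any $\alpha\ge0$. The matrices $\Pi E$ and $\overline\Pi\,\overline E$ have spectral radii $\ra(\alpha)$ and $\bra(\alpha)$. We apply Lemma~\ref{lem:stable} to them in both directions.

\emph{Closeness.} By (i) and (iv), each of $h_{ij},a_i,b_i$ is within a factor $1+O(\Delta_n^{-1/2})$ of its population value. In particular $\eta\le C\Delta_n^{-1/2}$. Since $\overline S\succeq I$, and by entrywise domination, $S^{-1}$, $P$, $\PL$ and $v$ are all within $C\Delta_n^{-1/2}$ of their population values in norm. Moreover,
\[
M^{-1}=(I-S^{-1}\PL)^{-1}S^{-1},\qquad \|(I-S^{-1}\PL)^{-1}\|=\|I+M^{-1}\PL\|\le5 .
\]
The resolvent identity now gives $\|\Pi E-\overline\Pi\,\overline E\|\le C\Delta_n^{-1/2}$.

\emph{Structure.} For any positive vector $\pi$, the matrix
\[
\mathsf K_{ij}=\frac{\pi_i\pi_j}{(\pi_i+\pi_j)^2}=\int_0^\infty(\pi_ie^{-x\pi_i})(\pi_je^{-x\pi_j})\,x\,dx
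\]
is positive semidefinite with diagonal $1/4$. By Schur's inequality, entrywise multiplication by $\mathsf K$ does not increase the spectral norm. With $\pi=\pih$ we have $h_{ij}=L\mathsf A_{ij}\mathsf K_{ij}$ and $h_i\ge cLd$. Splitting $\mathsf A=\E\mathsf A+(\mathsf A-\E\mathsf A)$ therefore gives
\begin{equation}\label{eq:split}
P=P_0+N,\qquad0\le[P_0]_{ij}\le C/n,\qquad\|N\|\le Cd^{-1/2}.
\end{equation}

Cut the ordering into $\lceil\sqrt d\rceil$ consecutive groups of size at most $2n/\sqrt d$. The diagonal blocks of $P$ have norm at most $Cd^{-1/2}$ by \eqref{eq:split}. By entrywise domination, so do those of $\PL$ and $(P_0)_{\mathsf L}$. The truncation bound controls the remaining blocks of $N$. Hence
\begin{equation}\label{eq:trunc}
\PL=(P_0)_{\mathsf L}+O(d^{-1/2}\log d).
\end{equation}

Call a matrix \emph{admissible} if it equals $X+Y$ with $\|X\|_F\le C$ and $\|Y\|\le Cd^{-1/2}\log d$. This property is preserved by addition and by multiplication by matrices of bounded norm. The matrices $P$, $\PL$ and $vv^\top$ are admissible. Hence so is
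\[
\Pi E-(I-S^{-1})=M^{-1}P-S^{-1}\PL M^{-1}-vv^\top E,
\]
and $I-S^{-1}$ is Hermitian. The same argument applies to the population matrices.

Lemma~\ref{lem:stable} thus applies in both directions with $b\le C$. Since $d\ge\Delta_n(\log n)^3$ and $d^{-1/2}\log d\le Cd^{-1/3}$, we may take $\theta=C\Delta_n^{-1/3}$. The two spectra are therefore within Hausdorff distance $C/\sqrt{\log\Delta_n}$, which proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:er}}\label{app:er}

(a) The population outcomes have $\eta=0$ and $\beta\le C/d$, so $\e\log n\le C\Delta_n^{-1/2}$. Apply Theorem~\ref{thm:main} to them, and then Theorem~\ref{thm:sbm}.

(b) Form $\mathsf K$ from $\pi^*$, and let $k_i=\sum_j\mathsf K_{ij}$. Chernoff's bound gives $\overline h_i=(1+o(1))Lpk_i$ uniformly in $i$. By \eqref{eq:split}, $\overline P$ is then within $o(1)$ in norm of the symmetric matrix $(\mathsf K_{ij}/\sqrt{k_ik_j})$, and so is $P$. That matrix is similar to the stochastic matrix $(\mathsf K_{ij}/k_i)$.

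For $\kappa\le2$ we have $2/9\le\mathsf K_{ij}\le1/4$, so all entries of the stochastic matrix are at least $8/(9n)$. Its nontrivial eigenvalues therefore have modulus at most $1/9$. The claims follow from \eqref{eq:sync}, part (a), and the inequality $r(\mu)\le|\mu|$.

(c) Let $P^\circ=(\mathbf 1\mathbf 1^\top-I)/(n-1)$, which corresponds to the complete graph with equal strengths and population outcomes. By (i) and (ii), the entries of $P_0-P^\circ$ are uniformly $o(1/n)$. By \eqref{eq:split} and \eqref{eq:trunc}, both $P-P^\circ$ and $\PL-P^\circ_{\mathsf L}$ are $o(1)$ in norm, uniformly over orderings. Also $S=I+o(1)$ at $\alpha=0$, and $v=\mathbf 1/\sqrt n+o(1)$.

Thus $\rs(0)\to0$ by \eqref{eq:sync}. Applying Lemma~\ref{lem:stable} as in Appendix~\ref{app:sbm} shows that $\ra(0)$ is within $o(1)$ of the asynchronous factor of $P^\circ$, uniformly over orderings. By symmetry, the latter does not depend on the ordering. It tends to $r_*$ by Theorem~\ref{thm:main}, since $P^\circ$ has $\beta=1/(n-1)$ and $\mu_2=\mu_n=-1/(n-1)$.\qed

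\begin{thebibliography}{99}
\small
\bibitem{BR} A. Blanca and M. T. Rafid. Mixing and cutoff for the systematic scan dynamics of the mean-field ferromagnetic Potts model. arXiv:2607.09841, 2026.
\bibitem{BT} R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika} 39 (1952), 324--345.
\bibitem{Lambert} R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey and D. E. Knuth. On the Lambert $W$ function. \emph{Adv. Comput. Math.} 5 (1996), 329--359.
\bibitem{dPM} V. H. de la Pe\~na and S. J. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.} 23 (1995), 806--816.
\bibitem{DS} N. Dunford and J. T. Schwartz. \emph{Linear Operators, Part II}. Interscience, 1963.
\bibitem{GOVW} M. G\"urb\"uzbalaban, A. Ozdaglar, N. D. Vanli and S. J. Wright. Randomness and permutations in coordinate descent methods. \emph{Math. Program.} 181 (2020), 349--376.
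\bibitem{HLX} R. Han, D. Lu and Y. Xu. Convergence analysis of a family of Zermelo-type iterations for the Bradley--Terry model. arXiv:2607.22221, 2026.
\bibitem{HXC} R. Han, Y. Xu and K. Chen. A general pairwise comparison model for extremely sparse networks. \emph{J. Amer. Statist. Assoc.} 118 (2023), 2422--2432.
\bibitem{Henrici} P. Henrici. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. \emph{Numer. Math.} 4 (1962), 24--40.
\bibitem{Kahan} W. Kahan. Spectra of nearly Hermitian matrices. \emph{Proc. Amer. Math. Soc.} 48 (1975), 11--17.
\bibitem{LW} C.-P. Lee and S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. \emph{IMA J. Numer. Anal.} 39 (2019), 1246--1275.
\bibitem{LR} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43 (2015), 215--237.
\bibitem{Newman} M. E. J. Newman. Efficient computation of rankings from pairwise comparisons. \emph{J. Mach. Learn. Res.} 24(238) (2023), 1--25.
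\bibitem{OZ} P. Oswald and W. Zhou. Random reordering in SOR-type methods. \emph{Numer. Math.} 135 (2017), 1207--1220.
\bibitem{TZ} S.-H. Tang and M. Zworski. From quasimodes to resonances. \emph{Math. Res. Lett.} 5 (1998), 261--272.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012), 389--434.
\bibitem{Varga} R. S. Varga. Orderings of the successive overrelaxation scheme. \emph{Pacific J. Math.} 9 (1959), 925--939.
\bibitem{Young} D. Young. Iterative methods for solving partial difference equations of elliptic type. \emph{Trans. Amer. Math. Soc.} 76 (1954), 92--111.
\bibitem{Zermelo} E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 29 (1929), 436--460.
\end{thebibliography}

\end{document}
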